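# A short proof of the worst-case complexity bound for derivative-free nonmonotone line search methods for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits a theorem of Grapiglia and Chorobura (Comput. Appl. Math. 40: 259, 2021) on derivative-free nonmonotone line search methods for nonlinear systems. Suppose that the Jacobian is Lipschitz continuous, the nonmonotone terms are summable and a suitable level set of the merit function is bounded. The theorem says that $\mathcal{O}(\epsilon^{-2})$ iterations and $\mathcal{O}(|\log(\epsilon)|\epsilon^{-2})$ function evaluations suffice to reduce a measure of stationarity along the residual to $\epsilon$. We give a shorter, self-contained proof with the same assumptions and constants. One elementary inequality, valid for steps of any length, replaces both the Lipschitz estimate for the gradient of the merit function and the intermediate value argument of the original proof.

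**Keywords** Nonlinear equations · Derivative-free methods · Nonmonotone line search · Worst-case complexity

## 1 Introduction

### 1.1 Motivation and Contributions

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, with Jacobian $J$, and consider the system

$$F(x)=0. \tag{1}$$

Methods such as DF-SANE [7] and N-DF-SANE [1] approach (1) without computing $J$. They backtrack along the two directions $\pm F(x_k)$ until the merit function $f(x)=\frac12\|F(x)\|^2$ passes a nonmonotone test. Grapiglia and Chorobura [3] analyzed a general class of such methods in terms of the measure

$$\psi(x)=\min\left\{\|F(x)\|,\ \frac{|\langle\nabla f(x),F(x)\rangle|}{\|F(x)\|}\right\}, \tag{2}$$

with $\psi(x)=0$ when $F(x)=0$. Their main result [3, Theorem 1 and Remark 4] assumes a Lipschitz Jacobian, summable nonmonotone terms and a bounded level set. It states that only $\mathcal{O}(\epsilon^{-2})$ iterations have $\psi(x_k)>\epsilon$, and that each of them costs $\mathcal{O}(|\log(\epsilon)|)$ evaluations of $F$.

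The difficulty is that $\nabla f$ need not be globally Lipschitz continuous, while rejected trial points may lie far outside the level set. The proof in [3] meets it in two stages. It first shows that $\nabla f$ is Lipschitz continuous on the convex hull of the level set, which gives a quadratic upper bound for $f$ there. It then argues by contradiction, using the Intermediate Value Theorem to replace a rejected point by a point where that bound applies. One could skip the second stage by working on a ball that contains all trial points. However, the first stage would remain, and the larger ball would worsen the constant.

We remove both stages and keep the constant. A rejection in the line search gives a lower bound not only for $f(x+s)$ but also for $\min\{f(x),f(x+s)\}$. This minimum has a quadratic upper bound that holds **for every step $s$**, with a coefficient computed **at $x$ alone** (Lemma 1). The position of the rejected point therefore plays no role, and no modulus of continuity of $\nabla f$ is needed. The theorem follows by applying this bound once and summing the acceptance tests.

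### 1.2 Related Literature

To our knowledge, the proof in [3] is the only earlier proof of the theorem. We keep its summation of the acceptance tests and its way of counting evaluations. Summable relaxation terms appear in Li and Fukushima [8] and in Sachs and Sachs [12], and their complexity in smooth minimization was studied by Grapiglia and Sachs [4]. Bounding a derivative by the length of a rejected step is a standard device in direct search [5,6,13]; see [2] for recent nonmonotone variants. Meli et al. [10] study the acceptance of spectral residual steps through averaged Jacobians, obtaining conditions that are implicit in the stepsize.

The idea behind Lemma 1 comes from Gauss–Newton methods. Its starting point, inequality (5) below, is the upper model of Nesterov [11]. The step from norms to squares is the one used in Nesterov's method of three squares and in its development by Yudin and Gasnikov [14]; see [15, Lemma 2 and Remark 7]. The closest statement is due to Marumo, Okuno and Takeda [9, Lemma 1]. They show that

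$$f(x+s)\le\tfrac12\|F(x)+J(x)s\|^2+\tfrac{\lambda}{2}\|s\|^2$$

whenever the right-hand side is at most $f(x)$ and $\lambda\ge L_J\|F(x)\|$, where $L_J$ is a Lipschitz constant of $J$. Lemma 1 can be deduced from their result, so we do not claim the inequality as new. Our contribution is to put it in a form with no condition on $s$ and to use that form to shorten the analysis of [3]. We prove it directly, and no cited result is used in our proofs.

### 1.3 Contents

Section 2 contains the complete proof of the main theorem. Sections 3 and 4 recover the applications given in [3], to N-DF-SANE and to strongly monotone mappings. These two sections condense the deductions of [3] and are not needed for the main theorem.

### 1.4 Notations

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the associated vector and operator norms. Note that $\nabla f(x)=J(x)^TF(x)$. The $\mathcal{O}$ notation refers to $\epsilon\to0$.

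## 2 The General Class of Nonmonotone Algorithms

The following scheme is Algorithm 1 of [3], with its inner loop written as a single step.

**Algorithm 1.**

**Step 0.** Fix $x_0\in\mathbb{R}^n$, $\beta\in(0,1)$, $\rho>0$, $0<\sigma_{min}\le\sigma_{max}$, and numbers $\theta_k>0$ with $\sum_{k\ge0}\theta_k\le\theta<+\infty$. Set $k:=0$.

**Step 1.** Pick $\nu_k\ge0$ and $\sigma_k$ with $\sigma_{min}\le|\sigma_k|\le\sigma_{max}$.

**Step 2.** For $t=1,\beta,\beta^2,\ldots$, try $s=-t\sigma_kF(x_k)$ and then $s=t\sigma_kF(x_k)$. Stop at the first pair $(t,s)$ such that

$$f(x_k+s)\le f(x_k)+\nu_k+\theta_k-\rho t^2f(x_k). \tag{3}$$

**Step 3.** Set $\alpha_k=t$, $x_{k+1}=x_k+s$, $k:=k+1$, and return to Step 1.

Step 2 is finite, because $f$ is continuous and $\nu_k+\theta_k>0$. It uses at most $2+2\log_{1/\beta}(1/\alpha_k)$ evaluations of $F$.

The assumptions are those of [3]:

**A1** $F$ is continuously differentiable, and $\|J(x)-J(y)\|\le L_J\|x-y\|$ for all $x,y\in\mathbb{R}^n$.

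**A2** $\sum_{k\ge0}\nu_k\le\nu<+\infty$.

**A3** $D_0:=\sup\{\|x-x_0\| : f(x)\le f(x_0)+\nu+\theta\}<+\infty$.

So are the constants, which we abbreviate as

$$M=L_JD_0+\|J(x_0)\|,\qquad R=MD_0+\|F(x_0)\|,\qquad L=M^2+L_JR,\qquad c=\frac{2\beta\sigma_{min}}{\rho+L\sigma_{max}^2}.$$

We need only one auxiliary result.

**Lemma 1** *Under A1, for all $x,s\in\mathbb{R}^n$,*

$$\min\{f(x),f(x+s)\}\le f(x)+\langle\nabla f(x),s\rangle+\frac{\|J(x)\|^2+L_J\|F(x)\|}{2}\,\|s\|^2. \tag{4}$$

*Proof* Let $a=\min\{\|F(x)\|,\|F(x+s)\|\}$ and $b=\|F(x)+J(x)s\|$. By A1,

$$\|F(x+s)\|\le b+\left\|\int_0^1[J(x+us)-J(x)]s\,du\right\|\le b+\frac{L_J}{2}\|s\|^2. \tag{5}$$

Thus $a-b\le\frac{L_J}{2}\|s\|^2$. Since $(a-b)^2\ge0$ and $0\le a\le\|F(x)\|$, we get

$$a^2\le b^2+2a(a-b)\le b^2+L_J\|F(x)\|\|s\|^2.$$

Substituting $b^2\le2f(x)+2\langle\nabla f(x),s\rangle+\|J(x)\|^2\|s\|^2$ and dividing by 2 gives (4). □

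We can now prove the main theorem of [3], together with its evaluation count.

**Theorem 1** *Assume A1–A3, let $\{x_k\}$ be the iterates of Algorithm 1, and for $\epsilon>0$ put $\Omega(\epsilon)=\{k:\psi(x_k)>\epsilon\}$. Then*

$$|\Omega(\epsilon)|\le\frac{2(f(x_0)+\nu+\theta)}{\rho\min\{1,c\}^2}\,\epsilon^{-2}, \tag{6}$$

*and each iteration $k\in\Omega(\epsilon)$ uses at most $2+2\log_{1/\beta}\max\{1,R/(c\epsilon)\}$ evaluations of $F$. In particular, an iterate with $\psi(x_k)\le\epsilon$ is reached within $\mathcal{O}(|\log(\epsilon)|\epsilon^{-2})$ evaluations.*

*Proof* Summing (3) over the accepted steps gives

$$f(x_k)+\frac{\rho}{2}\sum_{i=0}^{k-1}\alpha_i^2\|F(x_i)\|^2\le f(x_0)+\nu+\theta,\qquad\forall k\ge0. \tag{7}$$

By A3, every iterate therefore lies in the ball $\|x-x_0\|\le D_0$. On this ball $\|J(x)\|\le M$ by A1, and so $\|F(x)\|\le R$ by the mean value inequality. Hence $\|J(x_k)\|^2+L_J\|F(x_k)\|\le L$.

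If $\alpha_k<1$, then both steps $\pm t\sigma_kF(x_k)$ with $t=\alpha_k/\beta$ were rejected. Let $s$ be one of them with $\langle\nabla f(x_k),s\rangle\le0$. The failure of (3) and Lemma 1 give, respectively, the two inequalities

$$\begin{aligned}(1-\rho t^2)f(x_k)&\le\min\{f(x_k),f(x_k+s)\}\\&\le f(x_k)-t\sigma_{min}|\langle\nabla f(x_k),F(x_k)\rangle|+Lt^2\sigma_{max}^2f(x_k).\end{aligned} \tag{8}$$

Cancelling $f(x_k)$ and dividing by $t$, we conclude that every $k$ satisfies

$$\alpha_k=1\qquad\text{or}\qquad\alpha_k\|F(x_k)\|^2\ge c\,|\langle\nabla f(x_k),F(x_k)\rangle|. \tag{9}$$

Now let $k\in\Omega(\epsilon)$. By (2), the first alternative gives $\alpha_k\|F(x_k)\|>\epsilon$ and the second gives $\alpha_k\|F(x_k)\|>c\epsilon$. Each such index thus contributes more than $\min\{1,c\}^2\epsilon^2$ to the sum in (7), and (6) follows because $f\ge0$.

The same alternatives give $\alpha_k\ge\min\{1,c\epsilon/R\}$, which is the stated bound on the cost of iteration $k$. The last assertion follows because all iterations before the first one with $\psi(x_k)\le\epsilon$ belong to $\Omega(\epsilon)$. □

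*Remark 1* The minimum in (4) is essential. For $F(x)=1+x^2$ on $\mathbb{R}$, assumption A1 holds, but $f$ is a quartic polynomial. No quadratic function of $s$ can then bound $f(x+s)$ for all $s$.

*Remark 2* Assumption A3 served only to bound $\|J(x_k)\|$ and $\|F(x_k)\|$, and (7) already bounds the latter. Theorem 1 therefore remains true if A3 is replaced by $\sup_k\|J(x_k)\|<+\infty$, with $M$ equal to this supremum and $R=\sqrt{2(f(x_0)+\nu+\theta)}$.

**Corollary 1** *Under A1–A3, the iterates of Algorithm 1 have a limit point, and $\psi$ vanishes at every limit point.*

*Proof* The iterates are bounded, and $\psi(x_k)\to0$ by (6). The function $\psi$ is continuous where $F\ne0$, and also at the zeros of $F$ because $0\le\psi\le\|F\|$. □

## 3 A Subclass Containing N-DF-SANE

**Algorithm 2.** Fix $\delta_{min}\in(0,1]$. Run Algorithm 1 with $\nu_k=C_k-f(x_k)$, where $C_0=f(x_0)$ and

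$$C_{k+1}=(1-\delta_{k+1})(C_k+\theta_k)+\delta_{k+1}f(x_{k+1}),\qquad\delta_{k+1}\in[\delta_{min},1].$$

As observed in [3], the reference values of N-DF-SANE correspond to $\delta_{k+1}=1/Q_{k+1}$, where $Q_0=1$, $Q_{k+1}=\eta_kQ_k+1$ and $0\le\eta_k\le\eta_{max}<1$. By induction $1\le Q_k\le1/(1-\eta_{max})$, so one can take $\delta_{min}=1-\eta_{max}$.

**Theorem 2** *Assume A1, and assume A3 with $\nu=(1-\delta_{min})(f(x_0)+\theta)/\delta_{min}$. Then the conclusions of Theorem 1 hold for Algorithm 2.*

*Proof* We have $\nu_0=0$ and

$$\nu_{k+1}=(1-\delta_{k+1})\left[f(x_k)+\nu_k+\theta_k-f(x_{k+1})\right].$$

If $\nu_k\ge0$, then the $k$-th line search is finite and the bracket is nonnegative by (3). Hence all $\nu_k$ are nonnegative. Summing the identity shows that $S_N=\sum_{k=0}^N\nu_k$ satisfies

$$S_N\le(1-\delta_{min})(f(x_0)+S_N+\theta).$$

Thus $S_N\le\nu$ for every $N$, which is A2. □

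## 4 Algorithms for Strongly Monotone Mappings

In this section we add the following assumption.

**A4** There is $\mu>0$ such that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb{R}^n$.

It implies A3 for any $\nu$ and $\theta$, since $\mu\|x-x_0\|\le\|F(x)\|+\|F(x_0)\|$. Under A1 it also gives $\langle J(x)v,v\rangle\ge\mu\|v\|^2$ for all $x$ and $v$, and therefore

$$\langle\nabla f(x),F(x)\rangle\ge\mu\|F(x)\|^2. \tag{10}$$

Two methods are proposed in [3] for this case. In our notation, $\alpha_k$ always denotes the accepted stepsize.

**Algorithm 3.** Fix $\gamma\in(0,1)$. Run Algorithm 1 with $\nu_k=0$ and $\theta_k=\gamma^k\theta_0$.

**Algorithm 4.** Proceed as in Algorithm 3, but take $\sigma_k>0$ and try only $s=-t\sigma_kF(x_k)$. For $k\ge1$, start the backtracking at $t=\alpha_{k-1}/\beta$.

The restriction $\sigma_k>0$ is not written in Algorithm 4 of [3], but the analysis there uses it. Below, $c$ is computed with $\nu=0$ and any $\theta\ge\theta_0/(1-\gamma)$.

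**Theorem 3** *Assume A1 and A4. Let $\epsilon>0$, $\rho\in(0,1)$ and $0<\theta_0\le(1-\gamma)\epsilon/2$, and put $\tilde\alpha=\min\{1,c\mu\}$. Then Algorithms 3 and 4 satisfy*

$$f(x_k)\le(1-\rho\tilde\alpha^2)^kf(x_0)+\frac{\epsilon}{2},\qquad\forall k\ge0, \tag{11}$$

*and both reach $f(x_k)\le\epsilon$ within $\mathcal{O}(|\log(\epsilon)|)$ evaluations of $F$.*

*Proof* Finiteness of the line search, inequality (7) and the resulting bounds at $x_k$ do not depend on the initial value of $t$ or on the signs tried. They therefore hold for both methods.

Suppose that $t$ is reduced at iteration $k$. Then $F(x_k)\ne0$, and a step $s$ with $t=\alpha_k/\beta$ and $\langle\nabla f(x_k),s\rangle\le0$ was rejected. For Algorithm 4, the sign condition follows from (10) and $\sigma_k>0$. Thus (8) holds, and with (10) it gives $\alpha_k\ge c\mu$. If $t$ is not reduced, then $\alpha_k=1$ or $\alpha_k>\alpha_{k-1}$. By induction, $\alpha_k\ge\tilde\alpha$ for all $k$.

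Now (3) gives $f(x_{k+1})\le(1-\rho\tilde\alpha^2)f(x_k)+\theta_k$, and (11) follows from $\sum_k\theta_k\le\epsilon/2$. For $\epsilon\le1$ we may take $\theta=1/2$, so that $\tilde\alpha$ is independent of $\epsilon$. Hence $K=\mathcal{O}(|\log(\epsilon)|)$ iterations suffice.

Put $q=\log_{1/\beta}(1/\tilde\alpha)$. In Algorithm 3, these iterations cost at most $2K(1+q)$ evaluations. In Algorithm 4, let $\ell_k$ be the number of reductions at iteration $k$. Then $\alpha_{K-1}=\beta^{\ell_0+\cdots+\ell_{K-1}-(K-1)}\ge\tilde\alpha$, so the cost is $\sum_{k<K}(\ell_k+1)\le2K-1+q$. □

## 5 Conclusion

We proved the complexity theorem of Grapiglia and Chorobura under its original assumptions A1–A3 and with its original constants. Bounding $\min\{f(x),f(x+s)\}$ in place of $f(x+s)$ lets a rejected step be used wherever it lands. As a result, the proof needs neither a Lipschitz constant for $\nabla f$ nor an auxiliary point in the level set. It consists of Lemma 1, the sum (7) and the comparison (8).
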